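# Worst-Case Bounds for Generating and Storing Prime Implicates Modulo Equality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Echenim, Peltier and Sellami generate the prime implicates of a formula modulo a theory, over given abducible literals, and store them in ordered tries that may be shared into dags. We determine how large these objects can be when the abducibles are the equations and disequations between $n$ free constants. For every theory with arbitrarily large models, the worst-case number of prime implicates and the worst-case size of the smallest dag are both $2^{n^2/2-\Theta(n)}$, although the constants can be identified with each other in at most $n^n$ ways. The lower bounds hold for a single clause set of polynomial size (with auxiliary propositional variables), under every literal order, even if redundant implicates may be stored.

We also show that backward subsumption by a unit clause can turn a dag of polynomial size into one of size $2^{n^2/2-O(n)}$. This happens for some orders in the pure theory of equality, and for all orders once polynomially many ground axioms are added. When the inequalities of a total order are also abducible, the worst-case number of prime implicates is $2^{(3/4+o(1))n^2}$.

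## 1 Introduction

We study the limits of the framework for implicate generation modulo theories of Echenim, Peltier and Sellami [4]. Their algorithm uses an SMT solver to compute the most general clausal consequences of a formula that can be built on a set $\mathcal A$ of *abducible literals*. These *prime implicates* are kept in a trie, called an $\mathcal A$-tree, which can be compressed into a dag. In the experiments of [4], $\mathcal A$ consists of all the equations and disequations between a set of ground terms. Any improvement of the framework is limited by the number of implicates to be returned, and by the size of the smallest dag that holds them.

With $n$ terms there are $N=\binom n2$ equations, but they are far from independent: their truth values form one of at most $n^n$ partitions. In propositional logic, the number of prime implicates is polynomial in the size of the truth table. One could thus hope for a bound of the form $2^{O(n\log n)}$.

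Consider, however, the following example. Split the equations $a_i\simeq a_j$ into $n$ groups according to the value of $i+j$ modulo $n$. Two equations of a group have no constant in common. Let $S$ state that the true equations all lie in one group and form a strict majority of it. Omitting half of each group (rounded down) and taking the disjunction of the remaining equations yields a prime implicate of $S$, and there are $2^{N-O(n\log n)}$ such clauses. But this is a factor $2^{\Omega(n\log n)}$ short of $2^N$. Moreover, these clauses fit in a dag of polynomial size if the literals are ordered group by group.

In the present work we show that the worst case is larger, and that sharing does not reduce it by more than a factor $2^{O(n)}$. The upper bounds below hold for arbitrary ground terms. The lower bounds are for free constants and any theory with arbitrarily large models, such as equality with uninterpreted functions or linear integer arithmetic.

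- Every formula has at most $2^{N-\Omega(n/\log n)}$ prime implicates, and they fit in a tree of that size (Theorem 6).
- There is a clause set of polynomial size, with auxiliary propositional variables, that has $2^{N-O(n)}$ prime implicates and requires dags with $2^{N-O(n)}$ nodes under every literal order (Theorems 12 and 19). Since $N=n^2/2-n/2$, both worst cases are $2^{n^2/2-\Theta(n)}$.
- It is remarked in [4] that the cost of backward subsumption, as defined there, is governed by the unfolded tree and not by the dag. No algorithm returning an $\mathcal A$-dag can be polynomial in the size of the input dag, because one unit clause can take a polynomial dag to $2^{N-O(n)}$ nodes. We prove this for some orders in pure equality, and for all orders in an extension by polynomially many ground clauses (Theorem 20).
- If the inequalities of a total order are also abducible, as in the introductory example of [4], the worst-case number of prime implicates is $2^{(3/4+o(1))n^2}$ (Theorem 22).

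**Related work.** Chandra and Markowsky [3] place the maximal number of propositional prime implicates on $n$ variables between $\Omega(3^n/n)$ and $O(3^n/\sqrt n)$, and Bienvenu [2] studies the same question in modal logic. Calculi and data structures for equational implicates are developed in [5, 6]. We are not aware of an earlier determination of their worst-case number. The closest result we know comes from graph theory. Every 4-critical graph gives a prime implicate of the formula stating that the constants take at most three values, and by a result attributed to Rödl (see [10]) there are $2^{\Omega(n^2)}$ such graphs. Our bound has the optimal constant in the exponent, with a linear error term.

Concerning storage, Hayase and Imai [9] show that the decision diagram of the prime implicants of a monotone function can be exponentially larger than that of the function. Nakamura, Nishino and Denzumi [12] show that removing the supersets of a whole family of sets can take a polynomial diagram on $N$ elements to size $2^{\Omega(\sqrt N)}$ under every order. Both results are propositional.

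Several of our tools are standard. The example above adapts the usual construction of minimal transversals from disjoint majorities. Lemma 5 uses the counting argument of Fomin et al. [8]; see also [13]. The random family of Section 3.3 is in the spirit of Talagrand's random monotone functions [14], and its analysis uses planted colourings [1] and limited independence [7, 16]. Indirect addressing is a classical source of lower bounds for decision diagrams [15]. The difficulty here is that every set used in the constructions must be transitively closed, and every clause used as a witness must be prime.

Section 2 translates the problem into one on graphs. Section 3 bounds the number of prime implicates, and Section 4 deals with dags and backward subsumption. Inequalities are considered in Section 5, and Section 6 lists what remains open.

## 2 Preliminary notions

We follow the definitions of [4]. For a clause $C$, let $\overline C$ be the set of the complements of its literals. A clause $C$ is a *$(\mathcal T,\mathcal A)$-implicate* of $S$ if $\overline C\subseteq\mathcal A$ and $S\models_{\mathcal T}C$. It is *prime* if it is $\mathcal T$-equivalent to every $(\mathcal T,\mathcal A)$-implicate of $S$ that entails it. Prime implicates are always counted up to $\mathcal T$-equivalence. Except in Section 5, the abducible literals are
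$$\mathcal A_n=\{a_i\simeq a_j,\ a_i\not\simeq a_j\mid 1\le i<j\le n\},$$
where $a_1,\dots,a_n$ are ground terms of the same sort.

**Definition 1.** Given a total order on the literals, an *$\mathcal A$-dag* is a rooted dag whose arcs are labelled by literals. The arcs leaving a node have distinct labels, and the labels increase strictly along every path. Some leaves are marked $\bot$. The dag *stores* the disjunction of the labels of each path from the root to such a leaf. It *covers* $S$ if all the stored clauses are implicates of $S$, and every non-tautological prime implicate of $S$ is equivalent to a stored clause.

The $\mathcal A$-trees of [4] are the $\mathcal A$-dags without sharing. Note that a covering dag may store redundant clauses, and may use any representatives of the prime implicates.

**Definition 2.** A theory $\mathcal T$ is *unbounded* if, for every $n$, it has a model with at least $n$ elements of the considered sort. Whenever this is assumed, the $a_i$ are distinct constants, and neither they nor the propositional variables we use occur in $\mathcal T$.

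Let $K$ be the set of two-element subsets of $[n]=\{1,\dots,n\}$, called *pairs*, so that $|K|=N$. A *graph* is a subset $G$ of $K$, and we let $C_G=\bigvee_{ij\in G}a_i\simeq a_j$. A *partition* of $[n]$ is identified with the set of pairs lying inside its classes. In particular, every matching is a partition.

An interpretation $J$ induces the partition $\{ij\mid J\models a_i\simeq a_j\}$. We write $\mathcal F(S)$ for the family of partitions induced by the models of $\mathcal T\cup S$. If $\mathcal T$ is unbounded, then every partition is induced by a model of $\mathcal T$, with any values for the propositional variables.

A graph $G$ is a *transversal* of a family $\mathcal F$ if it meets every member of $\mathcal F$. A transversal is minimal iff every $e\in G$ has a *private set*, i.e., some $P\in\mathcal F$ with $P\cap G=\{e\}$.

**Proposition 3.**

1. $C_G$ is an implicate of $S$ iff $G$ is a transversal of $\mathcal F(S)$.
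2. If $\mathcal T$ is unbounded, the clauses on $\mathcal A_n$ that entail $C_G$ are the $C_H$ with $H\subseteq G$. Hence, if $G$ is a minimal transversal of $\mathcal F(S)$, then $C_G$ is prime and is stored by every dag that covers $S$.

*Proof.* The first item is immediate. Assume that $D\models_{\mathcal T}C_G$. When all the constants are distinct, $C_G$ is false and every disequation is true, so $D$ contains no disequation. If $ij\notin G$, then $C_G$ is false when only $a_i$ and $a_j$ are identified, so $D$ does not contain $a_i\simeq a_j$. Thus $D=C_H$ with $H\subseteq G$. In particular, no other clause on $\mathcal A_n$ is equivalent to $C_G$. ∎

A family $\mathcal F$ of partitions (one for each $n$) is *succinct* if there is a circuit of size polynomial in $n$ such that $P\in\mathcal F$ iff the circuit accepts $(P,w)$ for some witness $w$.

**Proposition 4.** For every family $\mathcal F$ of partitions, there is a set $S$ of clauses on $\mathcal A_n$ such that $\mathcal F(S)=\mathcal F$ in every unbounded theory. If $\mathcal F$ is succinct and auxiliary propositional variables are allowed, then $S$ can be taken of polynomial size.

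*Proof.* For the first statement, exclude each partition outside $\mathcal F$ by one clause. For the second, introduce a variable for each gate and each bit of the witness, use the atoms $a_i\simeq a_j$ as the remaining inputs, and assert the definitions of the gates and the output. ∎

Throughout, $n$ is sufficiently large, $\log$ is in base 2, and all hidden constants are absolute. We use Hoeffding's inequality: a sum of $m$ independent $\{0,1\}$-variables exceeds its mean by $\delta$ or more with probability at most $\exp(-2\delta^2/m)$, and likewise below the mean. In particular, at most a fraction $\exp(-m/8)$ of the subsets of an $m$-element set have fewer than $m/4$ elements.

## 3 On the number of prime implicates

### 3.1 An upper bound

**Lemma 5.** A family $\mathcal F$ of partitions has at most $2^{N-\Omega(n/\log n)}$ minimal transversals.

*Proof.* Let $k=\lceil 2n\log n\rceil$. At most $2^N\exp(-N/8)$ graphs have fewer than $N/4$ edges. At most $n^nN2^{N-k}\le Nn^{-n}2^N$ graphs meet some partition with more than $k$ pairs in exactly one pair. Let $\mathcal M$ be the set of minimal transversals of neither kind. Their private sets have at most $k$ pairs, so they are minimal transversals of $\mathcal F_k=\{P\in\mathcal F\mid |P|\le k\}$.

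A graph $H$ is contained in at most $k^s$ members of $\mathcal M$ of size $|H|+s$. This follows by induction on $s$. Indeed, if $H$ is strictly contained in a member of $\mathcal M$, then $H$ misses some $P\in\mathcal F_k$, and every such member contains $H\cup\{f\}$ for some $f\in P$.

Take $s=\lfloor N/(8k)\rfloor$. Every $G\in\mathcal M$ has $\binom{|G|}{s}\ge(N/(4s))^s\ge(2k)^s$ subgraphs of size $|G|-s$. Hence $|\mathcal M|(2k)^s\le 2^Nk^s$, that is, $|\mathcal M|\le2^{N-s}$. ∎

**Theorem 6.** For every theory and all ground terms $a_1,\dots,a_n$, every set of formulas $S$ has at most $2^{N-\Omega(n/\log n)}$ prime $(\mathcal T,\mathcal A_n)$-implicates. Under every literal order, $S$ is covered by an $\mathcal A_n$-tree with at most $2^{N-\Omega(n/\log n)}$ nodes.

*Proof.* Let $C$ be a non-tautological prime implicate. If $C=C_G$, then $G$ contains a minimal transversal $H$ of $\mathcal F(S)$, and $C$ is equivalent to $C_H$. Lemma 5 bounds the number of these clauses.

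Otherwise $\overline C$ is satisfiable and contains an equation. Up to equivalence, it is determined by a partition into $n-d$ classes, where $1\le d<n$, and by a graph on these classes. There are at most $N^d$ such partitions, and $\binom{n-d}2\le N-dn/2$. This leaves at most $2^N\sum_{d\ge1}(N2^{-n/2})^d\le2^{N-n/3}$ possibilities.

Finally, choose one representative of each non-tautological prime implicate. None is contained in another, so their trie is an $\mathcal A_n$-tree, and each of them contributes at most $2N$ nodes to it. ∎

### 3.2 Counting almost proper colourings

For the lower bound, we select colourings of $[n]$ at random. A graph is a minimal transversal of the resulting partitions when no proper colouring is selected, while each edge is the only monochromatic edge of some selected colouring. We thus need to compare the numbers of these two kinds of colourings.

Let $t=\lfloor(\log n)/8\rfloor$ and $q=\lceil n/t\rceil$. Then
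$$n/q\le t,\qquad q4^{-t}\ge n^{2/3},\qquad q\ln n=O(n).$$
A *colouring* is a map $\chi:[n]\to[q]$, and $P_\chi$ is the partition formed by its monochromatic pairs. The colouring is *proper* for $G$ if $P_\chi\cap G=\emptyset$. We denote by $Z(G)$ the number of proper colourings of $G$.

**Definition 7.** Consider a graph $G$, a colouring $\chi$ and distinct vertices $u,v$. Let $V_c=\chi^{-1}(c)\setminus\{u,v\}$ and
$$m_1=\sum_{c\in[q]}2^{-|V_c|},\qquad m_2=\sum_{c\in[q]}4^{-|V_c|}.$$
Let $L_u$ be the set of colours $c$ such that $u$ has no neighbour in $V_c$, and define $L_v$ in the same way. A proper colouring of $G$ is *regular* if, for all distinct $u,v$,
$$|L_u|\le2m_1,\qquad|L_v|\le2m_1,\qquad|L_u\cap L_v|\ge m_2/2.$$

None of these quantities depends on $\chi(u)$ or $\chi(v)$. By convexity and the Cauchy–Schwarz inequality,
$$m_1\ge m_2\ge q4^{-t}\ge n^{2/3}\qquad\text{and}\qquad m_1^2\le qm_2.\tag{1}$$
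We call $G$ *good* if $Z(G)\ge n^2$ and at least half of its proper colourings are regular.

**Lemma 8.** There are at least $2^{N-3n}$ good graphs.

*Proof.* Let $G$ be uniformly random, and let $Z=Z(G)$ and $\mu=\mathbb E[Z]$. The average of $|P_\chi|$ over all colourings is $N/q\le nt/2$. By convexity,
$$\mu=\sum_\chi2^{-|P_\chi|}\ge q^n2^{-nt/2}\ge4n^2.$$

*The second moment.* Let $r_\chi(x)$ be the number of vertices $y<x$ with $\chi(y)=\chi(x)$. Within one colour class, the numbers $t-\min(r_\chi(x),t)$ add up to at most $t(t+1)/2$. Hence, for every $\chi$,
$$|P_\chi|\ \ge\ \sum_x\min(r_\chi(x),t)\ \ge\ h,\qquad\text{where }h=nt-qt(t+1)/2.\tag{2}$$

Fix $\chi'$ and draw $\chi(1),\dots,\chi(n)$ independently and uniformly, in this order. Consider a vertex $x$ and its $r=r_{\chi'}(x)$ predecessors in its $\chi'$-class, and suppose that $n_c$ of them have received colour $c$. The number of pairs $yx\in P_{\chi'}\setminus P_\chi$ with $y<x$ is $r-n_{\chi(x)}$. Since $\sum_c(2^{n_c}-1)\le2^r-1$ and $q\ge2^t$, the conditional expectation of $2^{-(r-n_{\chi(x)})}$ is
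$$\frac{2^{-r}}q\sum_c2^{n_c}\ \le\ 2^{-r}+\frac1q\ \le\ 2\cdot2^{-\min(r,t)}.$$
Multiplying over all $x$ and applying (2) to $\chi'$, we obtain $\sum_\chi2^{-|P_{\chi'}\setminus P_\chi|}\le q^n2^{n-h}$. As $qt\le n+t$, we have $2h\ge nt-n-t(t+1)$. Therefore
$$\mathbb E[Z^2]=\sum_{\chi,\chi'}2^{-|P_\chi|}\,2^{-|P_{\chi'}\setminus P_\chi|}\le q^{2n}2^{n-2h}\le\mu^2\,2^{2n+t(t+1)}.\tag{3}$$

*Regularity.* Fix $\chi$ and condition on $\chi$ being proper. The pairs outside $P_\chi$ are then edges independently with probability $1/2$. For given $u,v$, the membership of $c$ in $L_u$ and $L_v$ depends only on the pairs between $\{u,v\}$ and $V_c$. So each of $|L_u|$, $|L_v|$ and $|L_u\cap L_v|$ is a sum of $q\le n$ independent $\{0,1\}$-variables.

The first two sums have mean at most $m_1+1$, where the extra unit accounts for the colour of the vertex itself. The third has mean at least $m_2$. By (1) and Hoeffding's inequality, $\chi$ fails to be regular with probability at most $3n^2\exp(-n^{1/3}/2)\le1/8$. Hence the number $Z'$ of proper colourings that are not regular satisfies $\mathbb E[Z']\le\mu/8$.

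*Conclusion.* Let $\mathcal E$ be the event that $Z\ge\mu/4$ and $Z'\le Z/2$, which implies that $G$ is good. Outside $\mathcal E$ we have $Z\le\mu/4+2Z'$, so $\mathbb E[Z\mathbf 1_{\mathcal E}]\ge\mu/2$. By the Cauchy–Schwarz inequality and (3),
$$\Pr[\mathcal E]\ge\frac{\mu^2}{4\,\mathbb E[Z^2]}\ge2^{-3n}.\qquad∎$$

In Section 4, a few extra pairs will be added to the graphs. We therefore count the almost proper colourings that also respect a small set $B$ of additional edges.

**Lemma 9.** Let $G$ be good, let $e\in G$, and let $B\subseteq K\setminus G$ with $|B|\le n^{1/4}$. The set
$$W(G,e,B)=\{\chi\mid P_\chi\cap(G\cup B)=\{e\}\}$$
has at least $Z(G)/(32q)$ elements.

*Proof.* Let $e=uv$, and group the proper colourings by their restriction to $[n]\setminus\{u,v\}$. By (1), a group containing a regular colouring has at most
$$|L_u||L_v|\le4m_1^2\le8q\,|L_u\cap L_v|$$
members. Extending the restriction by giving $u$ and $v$ a common colour from $L_u\cap L_v$ yields a colouring $\chi$ with $P_\chi\cap G=\{e\}$. Let $W_0$ be the set of colourings obtained from all such groups. Then $|W_0|\ge Z(G)/(16q)$, and every member of $W_0$ agrees outside $\{u,v\}$ with a regular colouring.

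Let $X$ be the set of vertices, other than $u$ and $v$, that occur in $B$, so that $|X|\le2n^{1/4}$. Group the members of $W_0$ by their restriction to $[n]\setminus X$, and consider one group. For $x\in X$, let $\Lambda_x$ be the set of colours carried by no $G$-neighbour of $x$ outside $X$. The group has at most $\prod_{x\in X}|\Lambda_x|$ members.

Take a member $\chi$ of the group and a regular colouring that agrees with it outside $\{u,v\}$. Regularity for the vertices $x,u$ gives $|L_x|\ge n^{2/3}/2$. All the colours of $L_x$, except possibly $\chi(u)=\chi(v)$, belong to $\Lambda_x$. Thus $|\Lambda_x|\ge n^{2/3}/3$.

Now extend the restriction by giving each $x\in X$ a colour of $\Lambda_x$, these colours being pairwise distinct and different from $\chi(u)$. The number of such extensions is at least
$$\prod_{x\in X}(|\Lambda_x|-|X|)\ \ge\ \Bigl(1-\frac{3|X|^2}{n^{2/3}}\Bigr)\prod_{x\in X}|\Lambda_x|\ \ge\ \frac12\prod_{x\in X}|\Lambda_x|.$$
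In each of them, $e$ is the only monochromatic edge of $G$. No pair of $B$ is monochromatic, since these pairs lie within $X\cup\{u,v\}$ and differ from $e$. Summing over the groups gives $|W(G,e,B)|\ge|W_0|/2$. ∎

### 3.3 Selecting the models

**Definition 10.** Let $\mathcal F$ be a family of partitions, $G$ a graph and $B\subseteq K\setminus G$. An edge $e\in G$ is *spoiled* by $B$ if no $P\in\mathcal F$ satisfies $P\cap(G\cup B)=\{e\}$. A transversal $G$ of $\mathcal F$ is *robust* if every $B\subseteq K\setminus G$ with $|B|\le n^{1/4}$ spoils at most $|B|$ edges.

Taking $B=\emptyset$ shows that robust transversals are minimal.

**Lemma 11.** There is a succinct family of partitions with at least $2^{N-O(n)}$ robust transversals.

*Proof.* Let $\ell=n\lceil\log q\rceil$. Good graphs satisfy $n^2\le Z(G)\le2^\ell$. By Lemma 8, there is an integer $z\ge n^2$ such that at least $2^{N-3n}/(\ell+1)$ good graphs satisfy $z\le Z(G)<2z$.

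Let $\lambda=192\,q\ln n=O(n)$, and choose $p=2^{-j}$ with $\lambda\le pz<2\lambda$, so that $1\le j\le\ell$. Let $w=\lceil z/(32q)\rceil$. Then $6\ln n\le pw\le12\ln n+1$.

Encode the colourings as distinct elements of the field with $2^\ell$ elements. Draw a polynomial $g$ of degree less than $d=n^2$ over this field uniformly at random. A colouring $\chi$ is *selected* if the first $j$ bits of $g(\chi)$ are zero. Each colouring is selected with probability $p$, and these events are $d$-wise independent. Let
$$\mathcal F=\{P_\chi\mid\chi\text{ is selected}\}.$$
For every $g$, this family is succinct, with $\chi$ as the witness.

Consider a set of $m$ colourings with $pm\le d/6$. By the Bonferroni inequalities, the probability that none of them is selected lies between the truncations of $\sum_i(-1)^i\binom mip^i$ at $i=d-1$ and at $i=d$. So does $(1-p)^m$. The two numbers therefore differ by at most
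$$\binom md p^d\le(3pm/d)^d\le2^{-n^2}.\tag{4}$$

Fix a good graph $G$ with $z\le Z(G)<2z$. Consider all $(B,F)$ such that $B\subseteq K\setminus G$, $|B|\le n^{1/4}$, $F\subseteq G$ and $|F|=|B|+1$. There are $2^{o(n)}$ of them. Using Lemma 9, let $Y(B,F)$ consist of the proper colourings of $G$, together with $w$ members of $W(G,e,B)$ for each $e\in F$. These parts are disjoint, so $|Y(B,F)|=Z(G)+(|B|+1)w$ and $p|Y(B,F)|=O(n)$.

If no proper colouring is selected, then $G$ is a transversal. If in addition $G$ is not robust, then some $Y(B,F)$ contains no selected colouring. We have $(1-p)^w\le n^{-6}$, so by (4) the probability that $G$ is a robust transversal is at least
$$(1-p)^{Z(G)}\Bigl(1-\sum_{i\ge0}N^{2i+1}n^{-6(i+1)}\Bigr)-2^{o(n)-n^2}.$$
The sum is at most $1/2$. Since $p\le1/2$, we also have $(1-p)^{Z(G)}\ge4^{-pZ(G)}\ge4^{-4\lambda}$. The probability is thus at least $2^{-O(n)}$, and the result follows by averaging over $g$. ∎

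Together with Propositions 3 and 4, this gives the first lower bound.

**Theorem 12.** There is a set of clauses on $\mathcal A_n$ that has at least $2^{N-O(n)}$ prime $(\mathcal T,\mathcal A_n)$-implicates in every unbounded theory. With auxiliary propositional variables, it can be taken of polynomial size.

## 4 On the size of $\mathcal A$-dags

A large set of clauses may still have a small dag. To prevent sharing, we let a few of the last literals of a clause hold the address of an earlier literal, which the clause must contain. The order is chosen after the formula, so we do not know which literals come last. The location of the address is therefore also written in the clause.

### 4.1 Writing data in a clause

**Definition 13.** A *register* with $r\ge2$ copies, $m$ digits and base $s$ is a set $B$ of distinct pairs $f(c,i,d)$, for $c\in[r]$, $i\in[m]$ and $d\in[s]$. The pairs $f(c,i,d)$ and $f(c',i',d')$ must have no common vertex when $(c,i)\ne(c',i')$. For a *value* $\omega\in[s]^m$, we let
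$$B_c(\omega)=\{f(c,i,\omega_i)\mid i\in[m]\},\qquad B[\omega]=B\setminus\bigcup_{c\in[r]}B_c(\omega).$$
The *guards* of $B$ are the sets $\{f(c,i,d),f(c',i,d')\}$ with $c\ne c'$ and $d\ne d'$.

The guards and the sets $B_c(\omega)$ are matchings.

**Proposition 14.** For every register $B$ and every value $\omega$:

1. $B[\omega]$ is a minimal transversal of the guards.
2. $B[\omega]$ meets $B_c(\omega')$ iff $\omega'\ne\omega$.
3. Given fewer than $r$ vertices, some $B_c(\omega)$ touches none of them.

*Proof.* In a guard, one of $d,d'$ differs from $\omega_i$, so the guard meets $B[\omega]$. If $d\ne\omega_i$ and $c'\ne c$, then $\{f(c,i,d),f(c',i,\omega_i)\}$ is a private set of $f(c,i,d)$. The second item is immediate. The third holds because the $r$ sets $B_c(\omega)$ are vertex-disjoint. ∎

From now on, $s=\lceil n^{1/5}\rceil$. An *address register* has 3 copies, 10 digits and base $s$, hence $30s\le n^{1/4}$ pairs. The *address* $\alpha_e\in[s]^{10}$ of a pair $e$ is obtained by writing its two vertices, in increasing order, with five digits each.

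**Proposition 15.** Every graph with at least $31n$ edges contains an address register.

*Proof.* We need 30 vertex-disjoint sets of $s$ edges. If 30 vertices have degree at least $30(s+1)$, we greedily choose disjoint stars centred at them. Otherwise we delete the at most 29 vertices of such a degree. At least $n$ edges remain, and a maximal matching among them has at least $n/(60(s+1))\ge30s$ edges. ∎

### 4.2 A clause set that is hard for every order

Let $\mathcal F$ be the family of Lemma 11, and let $m=\lceil n^{1/3}\rceil$. A graph with no matching of size $46m$ has at most $92mn<N/4$ edges, so at least half of the robust transversals contain such a matching. There are $2^{o(n)}$ matchings of this size, and $N+1$ possible sizes of graphs.

We can thus fix a constant $\kappa>0$, a matching $\Sigma$ of size $46m$, and a set $\mathcal G$ of at least $2^{N-\kappa n}$ robust transversals that contain $\Sigma$ and have the same number of edges. We view $\Sigma$ as a register with 23 copies, $m$ digits and base 2.

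A *configuration* $(B,F)$ consists of an address register $B$ and a set $F$ of at most $30s$ pairs. It can be listed with $O(s\log n)\le m$ bits. After padding, this list is a value of $\Sigma$, which we call the *code* of the configuration. Distinct configurations have distinct codes.

**Definition 16.** The family $\mathcal F^*$ consists of:

- **(a)** the members of $\mathcal F$ that are disjoint from $\Sigma$;
- **(b)** the guards of $\Sigma$;
- **(c)** the sets $\Sigma_c(\sigma)\cup Q$, where $\sigma$ is the code of a configuration $(B,F)$, the sets $\Sigma_c(\sigma)$ and $Q$ have no common vertex, and $Q$ is one of the following:
  - a guard of $B$;
  - a set $\{f\}$ with $f\in F$;
  - a set $B_{c'}(\alpha_e)\cup\{e\}$, where $e\in K$ has no common vertex with $B_{c'}(\alpha_e)$.

The sets in (b) and (c) are matchings, so $\mathcal F^*$ is a family of partitions. It is succinct: for (c), a witness consists of $B$, $F$, $c$ and $Q$.

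**Lemma 17.** Let $G\in\mathcal G$ and let $B\subseteq K\setminus G$ be an address register. Let $F$ be the set of edges of $G\setminus\Sigma$ spoiled by $B$ with respect to $\mathcal F$, and let $\sigma$ be the code of $(B,F)$. For $e\in K\setminus(\Sigma\cup B)$, define
$$G^e=(G\setminus\Sigma)\cup\Sigma[\sigma]\cup B[\alpha_e].$$
If $e\in G$, then $G^e$ is a minimal transversal of $\mathcal F^*$. If $e\notin G$, then $G^e$ is not a transversal of $\mathcal F^*$.

*Proof.* Since $G$ is robust, $|F|\le30s$, and $(B,F)$ is indeed a configuration. Note that $G^e\cap\Sigma=\Sigma[\sigma]$ and $G^e\cap B=B[\alpha_e]$. We use Proposition 14 throughout.

Assume that $e\in G$. A set of type (a) meets $G$ outside $\Sigma$, so it meets $G^e$. The sets of type (b), and those of type (c) with a code other than $\sigma$, meet $\Sigma[\sigma]$. For the code $\sigma$, the set $Q$ meets $G^e$ in each case:

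- A guard of $B$ meets $B[\alpha_e]$.
- If $f\in F$, then $f\in G\setminus\Sigma$.
- A set $B_{c'}(\alpha_{e'})\cup\{e'\}$ meets $B[\alpha_e]$ if $e'\ne e$, and contains $e\in G\setminus\Sigma$ otherwise.

Thus $G^e$ is a transversal. We now exhibit a private set for each $f\in G^e$.

- If $f\in G\setminus(\Sigma\cup F)$, some $P\in\mathcal F$ satisfies $P\cap(G\cup B)=\{f\}$. Since $\Sigma\subseteq G$, this set is of type (a).
- If $f\in F$, we take $\Sigma_c(\sigma)\cup\{f\}$, for a copy $c$ that does not touch $f$.
- If $f\in\Sigma[\sigma]$, we take a private guard of $f$.
- If $f\in B[\alpha_e]$, we take $\Sigma_c(\sigma)\cup Q$, where $Q$ is a private guard of $f$ and the copy $c$ does not touch $Q$.

Assume now that $e\notin G$. One of the three sets $B_{c'}(\alpha_e)$ does not touch $e$. The set $Q=B_{c'}(\alpha_e)\cup\{e\}$ has 22 vertices, so one of the 23 sets $\Sigma_c(\sigma)$ does not touch it. Then $\Sigma_c(\sigma)\cup Q$ belongs to $\mathcal F^*$ and is disjoint from $G^e$. ∎

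**Lemma 18.** There is an integer $b$ with the following property. For every total order on $K$, there are a final segment $R$ and a family $\mathcal X$ of at least $2^{N-O(n)}$ subsets of $K\setminus R$ such that, for all distinct $X,X'\in\mathcal X$, some $Y\subseteq R$ satisfies:

- $X\cup Y$ is a minimal transversal of $\mathcal F^*$;
- $X'\cup Y$ is not a transversal of $\mathcal F^*$;
- $|X\cup Y|=|X'\cup Y|=b$.

*Proof.* Every graph $G^e$ of Lemma 17 has $|G|-23m+30(s-1)$ edges. This number is the same for all $G\in\mathcal G$, and we take it as $b$.

Let $R$ consist of the last $\lceil(8\kappa+124)n\rceil$ pairs. At most $2^N\exp(-|R|/8)\le|\mathcal G|/2$ graphs satisfy $|R\setminus G|<|R|/4$. So at least half of the members of $\mathcal G$ satisfy $|R\setminus G|\ge31n$. Among these, keep those with the most frequent intersection $G\cap R$.

By Proposition 15, the common set $R\setminus G$ contains an address register $B$. Among the remaining graphs, keep those for which the set $F$ of Lemma 17 takes its most frequent value. There are $2^{O(n)}$ possible intersections and $2^{o(n)}$ possible sets $F$. We are left with a set $\mathcal G'$ of at least $2^{N-O(n)}$ graphs, which all have the same configuration.

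For $G\in\mathcal G'$, the set $X_G=G^e\setminus R$ does not depend on $e$, because $B\subseteq R$. The set $Y_e=G^e\cap R$ does not depend on $G$. Let $G,G'\in\mathcal G'$ be distinct. They have the same size, so there is a pair $e\in G\setminus G'$. It belongs neither to $\Sigma\subseteq G'$ nor to $B\subseteq K\setminus G$.

By Lemma 17, $X_G\cup Y_e=G^e$ is a minimal transversal and $X_{G'}\cup Y_e=(G')^e$ is not a transversal. In particular $X_G\ne X_{G'}$, and we take $\mathcal X=\{X_G\mid G\in\mathcal G'\}$. ∎

**Theorem 19.** There is a clause set $S_n$ of polynomial size, built on $\mathcal A_n$ and auxiliary propositional variables, such that in every unbounded theory:

1. $S_n$ has at least $2^{N-O(n)}$ prime $(\mathcal T,\mathcal A_n)$-implicates;
2. under every literal order, every $\mathcal A_n$-dag that covers $S_n$ has at least $2^{N-O(n)}$ nodes.

*Proof.* By Proposition 4, choose $S_n$ with $\mathcal F(S_n)=\mathcal F^*$. Order the pairs like the corresponding equations, and apply Lemma 18. Each $X\in\mathcal X$ extends to a minimal transversal $X\cup Y$ with $Y\subseteq R$, which proves the first item.

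By Proposition 3, a covering dag stores $C_{X\cup Y}$. The equations of $X$ precede those of $Y$, so they label a path from the root. This path is unique, and we call its endpoint $\nu(X)$.

Suppose that $\nu(X)=\nu(X')$ with $X\ne X'$, and take $Y$ as in Lemma 18. The equations of $Y$ label a path from $\nu(X)$ to $\bot$. Hence $C_{X'\cup Y}$ is stored, although it is not an implicate. So $\nu$ is injective. ∎

### 4.3 Backward subsumption

Given a dag $\tau$ and a formula $\phi$, backward subsumption returns a dag that stores exactly the clauses $C$ of $\tau$ with $\phi\not\models_{\mathcal T}C$. We call $\tau$ *irredundant* if none of its clauses entails another.

**Theorem 20.** Let $\mathcal T$ be unbounded, for instance the pure theory of equality. In each of the following cases, there are an irredundant $\mathcal A_n$-dag with $O(N^2)$ nodes and a unit clause, such that every dag storing the result of backward subsumption has at least $2^{N-O(n)}$ nodes.

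1. The theory is $\mathcal T$, and both dags use orders in which equations precede disequations.
2. The theory is an extension $\mathcal T_n$ of $\mathcal T$ by polynomially many ground clauses, and the two dags use arbitrary, possibly different, orders. The theory, the stored clauses and the unit clause do not depend on these orders.

*Proof.* 1. Let $N'=\binom{n-2}2$. Consider the clauses
$$D(G,i,j)=C_G\vee a_i\not\simeq a_{n-1}\vee a_j\not\simeq a_n,$$
where $i<j\le n-2$ and $G$ is a graph on $[n-2]$ with $\lfloor N'/2\rfloor$ edges. The complement of $D(G,i,j)$ entails only its own two equations, and no disequation between $a_1,\dots,a_{n-2}$ outside $G$. So none of these clauses entails another.

They are stored with $O(N^2)$ nodes. While reading the equations, a node records the last one read and their number, and all the paths then share one tree for the disequations.

The unit clause $a_{n-1}\simeq a_n$ entails $D(G,i,j)$ if $ij\in G$, by transitivity. Otherwise it does not, as is seen by identifying only $a_i,a_j,a_{n-1}$ and $a_n$. In the result, the path labelled by $G$ is therefore continued exactly by the disequations of the pairs $ij\notin G$. Distinct graphs lead to distinct nodes, and there are $\binom{N'}{\lfloor N'/2\rfloor}=2^{N-O(n)}$ of them.

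2. Let $\pi$ be a new propositional variable, and let $\mathcal T_n=\mathcal T\cup\{\neg\pi\vee D\mid D\in S_n\}$. Let $\tau$ store all the clauses $C_H$ with $|H|=b$, where $b$ is given by Lemma 18. As above, $O(N^2)$ nodes suffice under every order. Every partition is induced by a model of $\mathcal T_n$ in which $\pi$ is false, so $\tau$ is irredundant.

We have $\pi\models_{\mathcal T_n}C_H$ iff $S_n\models_{\mathcal T}C_H$. Hence backward subsumption by $\pi$ keeps exactly the graphs $H$ of size $b$ that are not transversals of $\mathcal F^*$.

Apply Lemma 18 to the order of the resulting dag. Every $X'\in\mathcal X$ extends to a stored clause $C_{X'\cup Y}$ with $Y\subseteq R$, so it leads to a node $\nu(X')$. For $X\ne X'$, some $Y\subseteq R$ is such that $C_{X'\cup Y}$ is stored and $C_{X\cup Y}$ is not. Thus $\nu$ is injective. ∎

*Remark 21.* The number of solver calls, unlike the size of the output, can be reduced substantially. When the algorithm IMP of [4] is run with no filter and with $U=M$ (no unit propagation), each prime implicate it returns is found by its own satisfiability test. It thus makes at least $2^{N-O(n)}$ calls on $S_n$.

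Yet $2n^n$ calls always suffice. For each partition, test whether the literals describing it are $\mathcal T$-satisfiable, first alone and then with $S$. The answers determine all the implicates on $\mathcal A_n$ and all the entailments between them.

## 5 On the addition of inequalities

Assume now that $\le$ is interpreted as a total order in every model of $\mathcal T$. Let $\mathcal A_n^\le$ be obtained from $\mathcal A_n$ by adding the literals $a_i\le a_j$, for $i\ne j$, and their complements.

**Theorem 22.** Every set of formulas has at most $2^{3n^2/4+o(n^2)}$ prime $(\mathcal T,\mathcal A_n^\le)$-implicates. If $\mathcal T$ is unbounded, some set of clauses on $\mathcal A_n^\le$ has at least $2^{3n^2/4-O(n^{3/2}\log n)}$ of them.

*Proof.* Every conjunction of abducibles is equivalent to a conjunction of literals $a_i\le a_j$ and $a_i\not\simeq a_j$. It is thus determined by a preorder on $[n]$ and a graph. There are $2^{n^2/4+o(n^2)}$ partial orders on $[n]$ [11], and at most $n^n$ times as many preorders. This proves the upper bound.

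For the lower bound, let $L=\{1,\dots,\lfloor n/2\rfloor\}$ and $U=[n]\setminus L$. Split $U$ into at most $\lceil\sqrt n\rceil$ blocks of size at most $\lceil\sqrt n\rceil$. Let $\Delta$ consist of the literals $a_i\le a_j$ with $i\in L$ and $j\in U$, and of the literals $a_i\not\simeq a_j$ such that $ij$ is not contained in a block. Then $|\Delta|=3n^2/4-O(n^{3/2})$.

We split $\Delta$ into $O(n^{3/2})$ nonempty groups of size at most $n$. For each subset $X$ of a group, we give a model $J_X$ of $\mathcal T$ in which the false literals of $\Delta$ are exactly those of $X$. Constants have distinct values unless stated otherwise.

- For $i\in L$, the literals $a_i\le a_j$ form a group. In $J_X$, the other constants of $L$ come first, then the $a_j$ with $j\in U$ that occur in $X$, then $a_i$, then the rest of $U$.
- For $i\in L$ and a block $I$, the literals $a_i\not\simeq a_j$ with $j\in I$ form a group. In $J_X$, the other constants of $L$ come first, then a common value for $a_i$ and the constants occurring in $X$, then the rest of $U$.
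- The remaining disequations lie within $L$ or within $U$, and are grouped by the value of $i+j$ modulo $n$. Each group is a matching. In $J_X$, the pairs of $X$ are identified and $L$ is below $U$.

Let $S$ be a clause set equivalent to the disjunction of the formulas "the false literals of $\Delta$ are exactly those of $X$", over all groups $\Gamma$ and all $X\subseteq\Gamma$ with $|X|=\lfloor|\Gamma|/2\rfloor+1$. For $H\subseteq\Delta$, the set $S\cup H$ is $\mathcal T$-unsatisfiable iff $H$ meets all these $X$. The minimal such $H$ are those that omit exactly $\lfloor|\Gamma|/2\rfloor$ literals of each group. Their number is
$$\prod_\Gamma\binom{|\Gamma|}{\lfloor|\Gamma|/2\rfloor}\ \ge\ 2^{|\Delta|}(n+1)^{-O(n^{3/2})}.$$

It remains to check that the negations of these sets $H$ are prime and pairwise inequivalent. The set $\Delta$ is true whenever the constants are distinct and $L$ is below $U$, whatever the orders within $L$ and $U$. It remains true when two constants of a block are identified. So an abducible entailed by $\Delta$ either belongs to $\Delta$, or states that $a_i<a_j$ with $i\in L$ and $j\in U$. In the latter case it is the conjunction of two members of $\Delta$.

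Furthermore, $H$ entails no literal $l\in\Delta\setminus H$, as witnessed by $J_{\{l\}}$. Hence distinct sets $H$ are inequivalent, and every set of abducibles entailed by $H$ is equivalent to a subset of $H$. If an implicate $D$ entails the negation of $H$, then $\overline D$ is equivalent to a subset of $H$ that is unsatisfiable with $S$. By minimality, this subset is $H$. ∎

## 6 Conclusion

For equational abducibles on $n$ free constants and any unbounded theory, both the number of prime implicates and the size of the smallest $\mathcal A$-dag are $2^{n^2/2-\Theta(n)}$ in the worst case. Sharing, reordering the literals, normalizing the clauses and keeping redundant ones can together improve the worst-case size of the trees of [4] by a factor of at most $2^{O(n)}$.

Three questions remain open. We have not determined the constant in the linear term: the logarithm of the maximum lies between $N-O(n)$ and $N-\Omega(n/\log n)$. The clause sets $S_n$ are small but come from a probabilistic argument, and an explicit construction would be of interest. Finally, the lower bounds of Section 4 rely on a global order on the literals, as required in [4], and do not apply to structures in which the order depends on the branch.
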